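# A Complete Asymptotic Expansion for the Maximum of the Two-Parameter Pinned Brownian Sheet

Claude

*Autonomous unpublished manuscript*

Hogan and Siegmund showed that the two-parameter pinned Brownian sheet exceeds a high level $u$ with probability asymptotic to $4\log 2\,u^2e^{-2u^2}$. We prove that this is the first term of an asymptotic expansion to every order in integer powers of $1/u$. The same holds for the pinned sheet of any bivariate copula which is smooth and has positive density near its level curve of height $1/2$. The first four coefficients are evaluated. The expansion contains odd powers, the first of which is caused by simultaneous near ties for the maximum in the two coordinate directions.

## 1. Introduction and Summary.

Let $F_n$ be the empirical distribution function of $n$ independent observations from a continuous bivariate distribution function $F$. After transforming the coordinates we may suppose that $F$ is a copula, that is, that its marginals are uniform on $[0,1]$. The Kolmogorov–Smirnov statistic $n^{1/2}\sup(F_n-F)$ converges in law to the maximum of the centered Gaussian field $W_0$ on $[0,1]^2$ with covariance
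$$EW_0(z)W_0(z')=F(z\wedge z')-F(z)F(z').$$
Large sample significance levels are therefore tail probabilities of $\sup W_0$.

When $F(s,t)=st$, the field is the pinned Brownian sheet, and Theorem 1 of Hogan and Siegmund [9] states that
$$P\{\sup W_0>u\}\sim 4\log 2\;u^2e^{-2u^2}\qquad(u\to\infty).\tag{1.1}$$
They also found a second term for the largest increment of a Brownian bridge. That calculation uses a one dimensional representation, and they pointed out the difficulty of obtaining corrections for fields which, like the sheet, seem to have none.

We obtain corrections of all orders. Write $F_1,F_2$ for the first partial derivatives of $F$ and $f$ for the mixed second derivative. Our assumption is the following.

**(A)** $F$ is a copula. On a neighborhood in $[0,1]^2$ of the curve $\{F=1/2\}$, it is $C^\infty$ up to the boundary of the square, and $f>0$.

In Section 2 we prove

**Theorem 1.** *Under* (A) *there are constants $c_0,c_1,\dots$, depending only on $F$, such that for every $k$, as $u\to\infty$,*
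$$P\{\sup W_0>u\}=u^2e^{-2u^2}\Big[\sum_{j=0}^k c_ju^{-j}+O(u^{-k-1})\Big].\tag{1.2}$$
*The same expansion, multiplied by 2, holds for $P\{\sup|W_0|>u\}$.*

For $v$ near $1/2$ the curve $\{F=v\}$ is a graph over $v\le s\le1$. Put
$$g(v)=\int_{\{F=v\}}F_1\,ds .$$

**Theorem 2.** *Under* (A),
$$c_0=8g(\tfrac12),\qquad c_1=0,\qquad c_2=2-2g(\tfrac12)+\tfrac14g''(\tfrac12),$$
$$c_3=-\frac13\Big(\frac2\pi\Big)^{3/2}\int_{\{F=1/2\}}\Big(\frac f{F_1F_2}\Big)^{3/2}F_1\,ds<0.\tag{1.3}$$

For $F(s,t)=st$ we have $g(v)=v\log(1/v)$ and $f/(F_1F_2)=1/F$. This gives the following refinement of (1.1).

**Corollary to Theorems 1 and 2.** *For the pinned Brownian sheet and every $k\ge3$,*
$$P\{\sup W_0>u\}=e^{-2u^2}\Big[4\log2\;u^2+\frac32-\log2-\frac{4\log 2}{3\pi^{3/2}u}+\sum_{j=4}^kc_ju^{2-j}+O(u^{1-k})\Big].\tag{1.4}$$

Bounds for these probabilities were given by Goodman [8], Cabaña and Wschebor [4], and Adler and Brown [1]. The equivalence (1.1) has been extended to other distributions and to higher dimensions. See Chan and Lai [6] and Bai and Kalaj [2], and see Piterbarg [15] for the underlying double sum method. In particular $c_0$ is known ([2], Theorem 2.1). As far as we know, earlier work under (A) determines only this term. For smooth Gaussian fields the expected Euler characteristic supplies further terms [15, 17], but that theory requires differentiable paths.

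Near a high peak, $W_0$ is after rescaling the sum of two Brownian motions, one in each coordinate, and a Brownian sheet multiplied by a factor of order $1/u$. The last term is as rough as the first two and is not additive, so it cannot be removed by a change of measure. It alters the covariance only by $O(u^{-2})$, and yet (1.3) shows that the expansion does not proceed in powers of $u^{-2}$. Perturbation series for the maximum of a one dimensional Brownian bridge with a small added function were computed by Mallick and Prolhac [12].

Our proof of Theorem 1 does not construct the series term by term. We show that, up to any prescribed power of $1/u$, only a bounded number of points of a fine lattice compete for the maximum. This reduces the problem to Gaussian integrals over dilated polyhedra of bounded dimension. The argument is specific to two parameters. We do not claim that the series converges, and we do not evaluate $c_j$ for $j\ge4$.

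Theorems 1 and 2 are proved in Sections 2 and 3. Section 4 shows the numerical size of the corrections.

## 2. Proof of Theorem 1.

Let $\varphi_v$ be the $N(0,v)$ density and $\varphi=\varphi_1$. The letters $C,c$ denote positive constants which may depend on $F$. Let $W$ be Gaussian white noise with intensity $dF$. For $z=(s,t)$ put $Q_z=[0,s]\times[0,t]$ and $W(z)=W(Q_z)$. Then $W_0$ has the law of $W$ given $W(1,1)=0$.

Fix $0<\delta<1/20$ so that $U=\{|F-\frac12|\le3\delta\}$ lies inside the neighborhood in (A). Since $f>0$ there, $F_1,F_2\ge c$ on $U$. We use on $U$ the smooth coordinates $(\lambda,v)$ given by
$$v=F(s,t),\qquad s=v+\lambda(1-v),\qquad 0\le\lambda\le1 .$$
Then $ds\,dt=J\,d\lambda\,dv$ with $J=(1-v)/F_2$. The edges $t=1$ and $s=1$ correspond to $\lambda=0$ and $\lambda=1$. For a parameter $T\ge1$ put
$$\varepsilon=1/u,\qquad \ell=T\varepsilon^2,\qquad\kappa=\ell^{1/2},\qquad H(\varepsilon)=\varepsilon^2e^{2u^2}P\{\sup W_0>u\}.$$

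The first lemma is a version of Campanato's principle that polynomial approximation on all scales implies regularity [5]. Write $L=\log(1/r)$. Call a family of functions $H_T(\varepsilon)$ *regular* if for all $K,\nu>0$ there are $k$ and $C$ with the following property. For all small $r$ and all $1\le T\le KL$, the function $H_T$ differs on $[r/4,r]$ by at most $Cr^\nu$ from some polynomial of degree at most $k$.

**Lemma 2.1.** *Let $H_T$ be a regular family, and let $H$ be any function such that for small $\varepsilon$*
$$|H(\varepsilon)-H_T(\varepsilon)|\le C\varepsilon^{-C}e^{-cT},\qquad 1\le T\le\log^2\varepsilon.\tag{2.1}$$
*Then $H$ and each $H_T$ have asymptotic expansions $\sum c_j\varepsilon^j$ and $\sum c_j(T)\varepsilon^j$ to all orders, and $c_j(T)\to c_j$ as $T\to\infty$.*

**Proof.** Let $\nu$ be nonintegral. Suppose a function is within $Cr^\nu$ of a polynomial $p_r$ of degree at most $k$ on $[r/4,r]$, for every $r\le r_0$. Then $p_r-p_{r/2}=O(r^\nu)$ on $[r/4,r/2]$. By equivalence of norms on polynomials of degree at most $k$, its $j$th coefficient is $O(r^{\nu-j})$.

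Sum along $r=2^{-i}r_0$. For $j<\nu$ the $j$th coefficient of $p_r$ converges, and it is within $C'r^{\nu-j}$ of its limit, where $C'$ depends only on $C,k,\nu$. For $j>\nu$ it is $O(r^{\nu-j})$. Hence the function has an expansion with remainder $O(\varepsilon^\nu)$, whose coefficients are these limits.

This applies to each $H_T$. If $K$ is large, (2.1) shows that a polynomial which approximates $H_{KL}$ on $[r/4,r]$ also approximates $H$ there to within $O(r^\nu)$. So the argument applies to $H$ as well. Starting both sequences from this common polynomial gives $c_j-c_j(KL)=O(r^{\nu-j})$ for $j<\nu$. ∎

We next express $H$ through small rectangles. Let $q(R)$ be the probability that $W_0>u$ somewhere in $R\cap[0,1]^2$. Define a signed measure $\mu$ on intervals by
$$\int\psi\,d\mu=\ell^{-1}\int_0^1\{\psi([s-2\ell,s])-\psi([s-\ell,s])\}\,ds+\int_1^2\psi([1-a\ell,1])\,da,$$
and put
$$H_T(\varepsilon)=\varepsilon^2e^{2u^2}\iint q(I\times I')\,\mu(dI)\mu(dI').\tag{2.2}$$
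In (2.2) the integral is restricted to rectangles whose upper right corner satisfies $|F-\frac12|\le\delta$.

**Lemma 2.2.** *These functions $H$ and $H_T$ satisfy* (2.1).

**Proof.** Let $V$ be a centered Gaussian field on a subset of $[0,1]^4$, with $E(V(z)-V(z'))^2\le C|z-z'|$ and with variance at most $\frac14-\eta$, where $0\le\eta\le\frac18$. Then
$$P\{\sup V>u\}\le Cu^{24}e^{-2u^2-8\eta u^2}.\tag{2.3}$$
To see this, cover the index set by cubes of side $u^{-6}$. By the inequalities of Dudley and Borell, the oscillation on one cube exceeds $1/u$ with probability $O(e^{-cu^4})$. A union bound at level $u-1/u$ gives (2.3).

Lay a square grid of mesh $\ell$ on the plane, and mark the closed cells which meet $\{W_0>u\}$. For $a,b\in\{1,2\}$ let $N_{ab}$ be the number of $a\times b$ blocks of cells containing a marked cell. Then $\chi=\sum(-1)^{a+b}N_{ab}$ is the Euler characteristic of the union of the marked cells, and $|\chi|\le C\ell^{-2}$. If there are marked cells and all lie in one $2\times2$ block, then $\chi=1$. Thus $\chi$ is the indicator of $\{\sup W_0>u\}$, unless $W_0$ exceeds $u$ at two points with $|z-z'|_\infty\ge\ell$.

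For such points,
$$\operatorname{Var}\frac{W_0(z)+W_0(z')}2=\frac14-\Big(\frac{F(z)+F(z')-1}2\Big)^2-\frac14\int_{Q_z\triangle Q_{z'}}dF\le\frac14-c\ell .$$
Indeed, either one of the subtracted terms exceeds a positive constant, or $F(z)$ and $F(z')$ are within $2\delta$ of $1/2$. In the second case the bounds $F_1,F_2\ge c$ show that the integral is at least $c\ell$. By (2.3),
$$|E\chi-P\{\sup W_0>u\}|\le Cu^{28}e^{-2u^2-cT}.$$

Average over translations of the grid. The average of $EN_{ab}$ is
$$\ell^{-2}\iint_{\mathbb R^2} q([s-a\ell,s]\times[t-b\ell,t])\,ds\,dt.$$
Cutting the intervals off at 1, we see that the average of $E\chi$ is the unrestricted integral in (2.2). On the rectangles excluded from (2.2) we have $|F-\frac12|\ge\delta/2$, so (2.3) disposes of them. ∎

A rectangle in (2.2) has the form $R=[s^-,s^+]\times[t^-,t^+]$, with sides $a\ell$ and $b\ell$, where $1\le a,b\le2$. Let its upper right corner have coordinates $(\lambda,v)$, and write $v=\frac12+\varepsilon y$. Put
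$$\ell\alpha^2=F(s^+,t^-)-F(s^-,t^-),\qquad \ell\beta^2=F(s^-,t^+)-F(s^-,t^-).$$
Parametrize $R$ by $(\sigma,\tau)\in[0,1]^2$ so that $F(s,t^-)$ is affine in $\sigma$ and $F(s^-,t)$ is affine in $\tau$. Then $W(s,t)-W(s^-,t^-)$ has the law of $\kappa X$, where
$$X(\sigma,\tau)=\alpha B_1(\sigma)+\beta B_2(\tau)+\kappa Y(\sigma,\tau),\qquad Y(\sigma,\tau)=\int_0^\sigma\!\!\int_0^\tau\gamma^{1/2}\,d\widetilde W.\tag{2.4}$$
Here $B_1,B_2$ are standard Brownian motions, $\widetilde W$ is a standard Brownian sheet, the three are independent, and
$$\gamma=\frac{\alpha^2\beta^2f(s,t)}{F_1(s,t^-)F_2(s^-,t)}.$$
Writing difference quotients of $F$ as averages of its derivatives, we see that $\alpha,\beta,\gamma$ are positive smooth functions of $(\ell,\lambda,v,a,b,\sigma,\tau)$, including at $\ell=0$. There
$$\alpha^2=aF_1,\qquad\beta^2=bF_2,\qquad\gamma=abf.\tag{2.5}$$

The supremum of $|\widetilde W(R')|/\operatorname{area}(R')^{1/3}$ over rectangles $R'\subset[0,1]^2$ is finite [13], and hence has Gaussian tails. By integration by parts, a constant multiple $\zeta$ of this supremum satisfies
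$$|Y(R')|\le\zeta\operatorname{area}(R')^{1/3}\tag{2.6}$$
for all rectangular increments and all values of the parameters.

Let $M=\max X$, $v^-=F(s^-,t^-)$ and $v^+=v$. The variables $W(s^-,t^-)$ and $W(1,1)-W(s^+,t^+)$ are independent of each other and of the increments on $R$. Integrating them out gives
$$q(R)=\varepsilon e^{-2u^2}EG(M,M-X(1,1)),$$
where
$$G(m,m')=(2\pi)^{1/2}\varepsilon^{-1}e^{2u^2}\int_u^\infty\varphi_{v^-}(x-\kappa m)\,\varphi_{1-v^+}(x-\kappa m')\,dx .$$

We shall use $G$ for any $v^\pm=v+\ell\eta^\pm$ with $\eta^\pm$ bounded. At present $\eta^+=0$ and $\eta^-=-\alpha^2-\beta^2-\ell\iint\gamma$. Substitute $x=u+\varepsilon p$, and write $p_-=p-T^{1/2}m$, $p_+=p-T^{1/2}m'$. Then
$$G=\frac{e^{\Xi}}{[2\pi v^-(1-v^+)]^{1/2}}\int_0^\infty\exp\Big\{-\frac{2p_-+\varepsilon^2p_-^2}{2v^-}-\frac{2p_++\varepsilon^2p_+^2}{2(1-v^+)}\Big\}dp,\tag{2.7}$$
$$\Xi=-\frac{8y^2}{1-4\varepsilon^2y^2}+\frac{T\eta^-}{2vv^-}-\frac{T\eta^+}{2(1-v)(1-v^+)} .$$
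Thus $G$ is smooth at $\varepsilon=0$. For $|\varepsilon y|\le\delta$, its derivatives of order $j\ge0$ in $(\varepsilon,m,m',\eta^\pm)$ are bounded by
$$C_j(T+|y|)^{C_j}\exp\{-8y^2+CT+CT^{1/2}(|m|+|m'|)\},\tag{2.8}$$
where $C$ does not depend on $j$.

In these variables (2.2) reads $H_T=\langle EG(M,M-X(1,1))\rangle$, where
$$\begin{aligned}\langle Q\rangle={}&T^{-2}\sum_{a,b=1}^2(-1)^{a+b}\int_0^1\!\!\int QJ\,dy\,d\lambda\\&+\frac{\varepsilon^2}T\sum_{b=1}^2(-1)^b\int_1^2\!\!\int Q|_{\lambda=1}\,dy\,da+\frac{\varepsilon^2}T\sum_{a=1}^2(-1)^a\int_1^2\!\!\int Q|_{\lambda=0}\,dy\,db\end{aligned}\tag{2.9}$$
and $y$ ranges over $|y|\le\delta/\varepsilon$.

Two further lemmas are needed to show that $H_T$ is regular.

**Lemma 2.3.** *Let $B$ be a Brownian motion with variance parameter at least $1/2$. Let $\Gamma=\{0,1/N,\dots,1\}$, and for $\rho>0$ put*
$$S=\{\sigma\in\Gamma:\ B(\sigma')-B(\sigma)\le\rho|\sigma'-\sigma|^{1/2}\text{ for all }\sigma'\in\Gamma\}.$$
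*For every integer $k\ge1$,*
$$P\{\#S\ge8^{2k}\}\le2(N+1)[3\rho(2+\log_2N)]^k .$$

**Proof.** A finite set of at least $8^j$ real numbers contains a point $\sigma_0$ and $j$ further points whose distances from $\sigma_0$ increase by successive factors of at least 4. This is clear for $j=1$. For the induction step, divide the convex hull into eight equal parts and apply the hypothesis in the most populated part. Then adjoin the endpoint of the hull farthest from $\sigma_0$.

Take $j=2k$. At least $k$ of the further points lie on one side of $\sigma_0$, say the right. So there are integer powers of two $w_1,\dots,w_k\in(1/(2N),1]$, with $w_{i+1}\ge4w_i$, such that $S$ meets each interval $\sigma_0+[w_i,2w_i)$. Let $Z_i$ be the maximum of $B-B(\sigma_0)$ over the points of $\Gamma$ in this interval. Since both $\sigma_0$ and a point of the interval belong to $S$, we have $|Z_i|\le\rho(2w_i)^{1/2}$.

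Now fix $\sigma_0$ and the $w_i$. The variable $Z_i$ contains as a summand the increment of $B$ over $\sigma_0+[w_i/2,w_i]$. This increment has variance at least $w_i/4$. It is independent of the vector formed by the rest of $Z_i$ and $Z_1,\dots,Z_{i-1}$. So the $i$th inequality has conditional probability at most $4\rho/\pi^{1/2}<3\rho$. Sum over $\sigma_0$, the side, and the $w_i$. ∎

**Lemma 2.4.** *Let $\mathcal K\subset\mathbb R^n$ be a polyhedron defined by at most $n_1$ inequalities. Suppose that it contains no line and that its vertices have norm at most $\rho$. Suppose the derivatives of order at most $j$ of a smooth function $\Psi(\varepsilon,x)$ are bounded by $Ae^{-c|x|^2}$, for $\varepsilon$ in a subinterval of $(0,1]$. Then on that subinterval*
$$\Big|\frac{d^j}{d\varepsilon^j}\int_{\varepsilon\mathcal K}\Psi(\varepsilon,x)\,dx\Big|\le C(n,n_1,j,c)\,A(1+\rho)^{n+j}.$$

**Proof.** We may suppose that $\mathcal K$ has interior points. A pointed polyhedral cone can be triangulated without new extreme rays ([3], Chapter 3). Apply this to the closed cone generated by $\mathcal K\times\{1\}$. It divides $\mathcal K$, up to null sets, into a bounded number of sets $\operatorname{conv}(x_0,\dots,x_d)+\mathcal C$. Here the $x_i$ are vertices of $\mathcal K$, and $\mathcal C$ is a cone of dimension $n-d$ transversal to the simplex.

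The integral over the dilate of one such set is
$$\varepsilon^d\,\mathcal J\int_{\{p_i\ge0,\ \sum p_i\le1\}}\int_{\mathcal C}\Psi\Big(\varepsilon,\ \varepsilon x_0+\varepsilon\sum_{i=1}^dp_i(x_i-x_0)+x'\Big)dx'\,dp .$$
Here $dx'$ is Lebesgue measure on the span of $\mathcal C$, and the Jacobian satisfies $\mathcal J\le(2\rho)^d$. Differentiate under the integral sign. The integral of $e^{-c|x|^2}$ over any affine subspace is bounded in terms of $c$ and $n$, and the result follows. ∎

**Lemma 2.5.** *The family* (2.2) *is regular.*

**Proof.** Fix $K$ and $\nu$, and let $T\le KL$ and $\varepsilon\in[r/4,r]$. By (2.8), the range $|y|>L$ contributes $O(r^\nu)$ to (2.9). We absorb the smooth factor $J$ into $G$ where it occurs. It is enough to approximate $EG(M,M-X(1,1))$ by polynomials, uniformly in $|y|\le L$ and $\lambda,a,b$. At the cost of a constant factor, the polynomials may be taken to be interpolants at equally spaced points, so they can be integrated over the parameters.

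*Reduction to a bounded number of points.* By (2.8) and Gaussian concentration, the supremum of $|G|+|\partial_mG|+|\partial_{m'}G|$ over $|m|,|m'|\le2\|X\|_\infty$ has $L^2$ norm at most $r^{-C_0}$, where $C_0$ depends only on $K$ and $F$. Call an event *rare* if its probability is $O(r^{2(\nu+C_0)})$. Rare events contribute $O(r^\nu)$ to the expectations below.

The Hölder norm of $X$ with exponent $1/3$ is bounded in $L^2$. With $N=\lceil r^{-3(\nu+C_0)}\rceil$, we may therefore replace $M$ by the maximum over $\Gamma^2$, with error $O(r^\nu)$.

Write $B_i=B_i'+r^{1/2}B_i''$, where $B_i'$ and $B_i''$ are independent Brownian motions with variance parameters $1-r$ and 1. Let $S_i$ be the set of Lemma 2.3 for $B_i'$, with $\rho=r^{1/3}$. These sets do not depend on $\varepsilon\in[r/4,r]$. There are constants $n_0$ and $C_1$ such that, outside a rare event:

(i) $\#S_1,\#S_2\le n_0$;

(ii) every increment of $B_i'$, of $B_i''$, or of $Y$ along a lattice line, between lattice points at distance $w$, has absolute value at most $C_1(Lw)^{1/2}$.

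Assertion (i) follows from Lemma 2.3 with $k$ large, and (ii) from a union bound.

If (ii) holds and $(\sigma,\tau)$ maximizes $X$ on $\Gamma^2$, then for all $\sigma'\in\Gamma$ and small $r$,
$$B_1'(\sigma')-B_1'(\sigma)\le(r^{1/2}+\kappa/\alpha)C_1L^{1/2}|\sigma'-\sigma|^{1/2}\le\rho|\sigma'-\sigma|^{1/2}.$$
Thus $\sigma\in S_1$, and likewise $\tau\in S_2$.

Let $\widetilde M$ be the maximum of $X$ over $(S_1\cup\{0,1\})\times(S_2\cup\{0,1\})$. Let $\mathcal A$ be the event that (i) holds and that (ii) holds for $B_1'$ and $B_2'$. We have shown that
$$EG(M,M-X(1,1))=E[G(\widetilde M,\widetilde M-X(1,1));\mathcal A]+O(r^\nu).\tag{2.10}$$

*The polyhedra.* Condition on $(B_1',B_2')$ in $\mathcal A$. List the two finite sets as $0=\sigma_0<\dots<\sigma_p=1$ and $0=\tau_0<\dots<\tau_{p'}=1$. Let $x\in\mathbb R^{p+p'}$ consist of the successive increments of $\alpha B_1$ and $\beta B_2$, each divided by the square root of the length of its interval. Let $w\in\mathbb R^{pp'}$ consist of the increments of $Y$ over the cells, each divided by the square root of the area of its cell. Then
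$$X(\sigma_i,\tau_k)=U_i(x)+V_k(x)+\varepsilon T^{1/2}Y_{ik}(w).$$
The $U_i,V_k,Y_{ik}$ are linear forms of norm at most 1 which do not depend on $\varepsilon$, and $U_0=V_0=0$.

For fixed $w$, the set of $x$ for which the pair $(i,k)$ attains $\widetilde M$ is $\varepsilon\mathcal K_{ik}(w)$, where
$$\mathcal K_{ik}(w)=\{x:\ U_i+V_k+T^{1/2}Y_{ik}\ge U_{i'}+V_{k'}+T^{1/2}Y_{i'k'}\text{ for all }i',k'\}.$$
These polyhedra partition $\mathbb R^{p+p'}$ up to null sets. They contain no line, because in the direction of a line all the forms $U_{i'}+V_{k'}$ would agree, and this forces the direction to be zero.

At a vertex of $\mathcal K_{ik}(w)$, every index $i'$ occurs in some maximizing pair. Otherwise we could move $U_{i'}$ slightly in either direction, relative to the other $U$'s, without leaving the polyhedron. Apply this to $i'$ and to $i'-1$, and use the Cauchy–Schwarz inequality:
$$|U_{i'}-U_{i'-1}|\le T^{1/2}\max_{k'}|Y_{i'k'}-Y_{i'-1,k'}|\le T^{1/2}|w|(\sigma_{i'}-\sigma_{i'-1})^{1/2}.$$
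The same holds for the $V$'s. Hence every coordinate of every vertex has absolute value at most $T^{1/2}|w|$, however unevenly the points are spaced.

*Derivatives.* Conditionally, the coordinates of $x$ and $w$ are independent normal variables. A coordinate of $x$ has standard deviation $\alpha r^{1/2}$ and mean $\alpha b'$, or the same with $\beta$ in place of $\alpha$. Here $b'$ does not depend on $\varepsilon$, and $|b'|\le C_1L^{1/2}$. A coordinate of $w$ has mean zero, and its variance is the average of $\gamma$ over its cell.

Let $\Psi_{ik}(\varepsilon,x,w)$ be the joint density multiplied by $G(X(\sigma_i,\tau_k),X(\sigma_i,\tau_k)-X(1,1))$. Each differentiation in $(\varepsilon,x)$ costs at most a factor $r^{-1/2}$, apart from powers of $L,|x|,|w|$ and of the standardized normal variables. Both $T$ and the squared means are $O(L)$. So (2.8) shows that the derivatives of order at most $j$ are bounded by
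$$C_j\,r^{-C_2-j/2}\,e^{-c(|x|^2+|w|^2)}.$$
The constants $C_2$ and $c$ do not depend on $j$, since any fixed power of $L$ is $O(r^{-1})$.

Apply Lemma 2.4 for each $w$. Then integrate over $w$, sum over $(i,k)$, and average over $(B_1',B_2')$. The $j$th derivative in $\varepsilon$ of the expectation on the right of (2.10) is at most $C_jr^{-C_2-1-j/2}$. Its Taylor polynomial of degree $j-1$ at $r$ therefore has error $O(r^{j/2-C_2-1})$ on $[r/4,r]$. This is $O(r^\nu)$ when $j$ is large. ∎

**Proof of Theorem 1.** Lemmas 2.1, 2.2 and 2.5 give (1.2).

For the last assertion, the variance of $[W_0(z)-W_0(z')]/2$ is at most $1/4$, and equality would require $F(z)=F(z')=1/2$. In that case $Q_z\triangle Q_{z'}$ lies in $\{F\le1/2\}$, which has mass less than 1 by (A). So the variance is always below $1/4$. By compactness and (2.3), the probability that both $\sup W_0>u$ and $\inf W_0<-u$ is $O(e^{-(2+c)u^2})$. The assertion follows by symmetry. ∎

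## 3. Proof of Theorem 2.

By Lemma 2.1 we may compute $c_j(T)$ for fixed $T$ and then let $T\to\infty$. Let $\theta_i$ be the location of the maximum of $B_i$ in (2.4), and put
$$M_0=X(\theta_1,\theta_2),\qquad M_1=\max_\sigma X(\sigma,\theta_2),\qquad M_2=\max_\tau X(\theta_1,\tau).$$
With $\widehat G(m)=G(m,m-X(1,1))$, define $\Delta$ by
$$\widehat G(M)=\widehat G(M_1)+\widehat G(M_2)-\widehat G(M_0)+\Delta.\tag{3.1}$$
The first three terms involve only one dimensional maximizations, and they give $c_0$ and $c_2$. The last gives $c_3$.

Put $h_A(m)=-\varphi_A'(m)=m\varphi_A(m)/A$. We use three classical facts.

First, for standard Brownian motion $B$ on $[0,A]$, the location $\theta$ of the maximum, the maximum $m$, and $m'=m-B(A)$ have joint density
$$2h_\theta(m)h_{A-\theta}(m'),\qquad m,m'>0.\tag{3.2}$$
See [16]. Second, given these three variables, the two pieces of $B(\theta)-B$, read away from $\theta$, are independent three dimensional Bessel bridges starting at zero [7, 10]. Third, the $h_A(m)$ are first passage densities as functions of $A$ ([11], Section 2.8), so
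$$\int_0^Ah_v(x)h_{A-v}(x')\,dv=h_A(x+x'),\qquad x,x'>0.\tag{3.3}$$

For $(s,t)\in R$ put
$$A_1=F(s,t)-F(s^-,t),\qquad A_1'=F(s^+,t)-F(s,t),$$
and define $A_2,A_2'$ in the same way along the vertical line through $(s,t)$. Let
$$\psi(v,x;A_1,A_2)=\int_0^\infty\!\!\int_0^\infty h_{A_1}(m_1)h_{A_2}(m_2)\varphi_{v-A_1-A_2}(x-m_1-m_2)\,dm_1dm_2,$$
$$q^*(R)=4(2\pi)^{1/2}\int_u^\infty\!\!\iint_RF_1F_2\,\psi(F,x;A_1,A_2)\,\psi(1-F,x;A_1',A_2')\,ds\,dt\,dx.\tag{3.4}$$
Define $H_T^*$ by (2.2) with $q^*$ in place of $q$.

**Lemma 3.1.** *The family $H_T^*$ is regular. For fixed $T$ its expansion contains only even powers of $\varepsilon$, and*
$$H_T=H_T^*+\langle E\Delta\rangle+O(\varepsilon^4).$$

**Proof.** The point $(s,t)$ which gives $M_1$ is found by maximizing first $W(s^-,\cdot)$ and then $W(\cdot,t)$. Given $t$, the two steps use disjoint parts of the white noise. Apply (3.2) to each step and integrate out the remaining noise. It follows that $\varepsilon e^{-2u^2}E\widehat G(M_1)$ equals (3.4), except that the triple $(F_2,A_2,A_2')$ is evaluated at $(s^-,t)$.

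For $M_2$, the triple $(F_1,A_1,A_1')$ is evaluated at $(s,t^-)$ instead. For $M_0$, both changes are made.

Substitute $s=s^-+a\ell\sigma$ and $t=t^-+b\ell\tau$. Write $A_1=\ell\sigma\bar A_1$ and $A_1'=\ell(1-\sigma)\bar A_1'$, and similarly in the second coordinate. The four barred quantities are smooth and positive. Since $h_A(m)dm=A^{-1/2}n\varphi(n)dn$ for $m=A^{1/2}n$, we obtain
$$\frac{e^{2u^2}q^*(R)}\varepsilon=\int_0^1\!\!\int_0^1\frac{4abF_1F_2}{[\sigma(1-\sigma)\tau(1-\tau)\bar A_1\bar A_1'\bar A_2\bar A_2']^{1/2}}\int_{\mathbb R_+^4}G(m,m')\prod_{i=1}^4n_i\varphi(n_i)\,dn\,d\sigma\,d\tau .$$
Here
$$m=(\sigma\bar A_1)^{1/2}n_1+(\tau\bar A_2)^{1/2}n_2,\qquad m'=((1-\sigma)\bar A_1')^{1/2}n_3+((1-\tau)\bar A_2')^{1/2}n_4,$$
and $G$ is formed with $v^-=F-A_1-A_2$ and $v^+=F+A_1'+A_2'$.

By (2.8), the $j$th derivative of this expression in $\varepsilon$ is at most $C_j(T+|y|)^{C_j}e^{-8y^2+CT}$. Taylor's theorem gives regularity. By (2.7) the expression is unchanged under $(\varepsilon,y)\mapsto(-\varepsilon,-y)$, and so is $J$. Hence odd powers of $\varepsilon$ disappear on integration over $y$.

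Finally, each of the two changes described above moves one triple $(F_i,\bar A_i,\bar A_i')$ by $O(\ell)$, and the integrand is smooth in the two triples. Therefore
$$\varepsilon^{-1}e^{2u^2}q^*(R)-E\widehat G(M_1)-E\widehat G(M_2)+E\widehat G(M_0)$$
is a mixed second difference. For fixed $T$ it is $O(\ell^2(1+|y|)^Ce^{-8y^2})$. ∎

**Lemma 3.2.** *As $T\to\infty$, the coefficients of $1$ and $\varepsilon^2$ in $H_T^*$ tend to $8g(\frac12)$ and $2-2g(\frac12)+\frac14g''(\frac12)$.*

**Proof.** Since $h_A$ is odd, for a bounded smooth function $k$ we have
$$\int_0^\infty h_A(m)k(x-m)\,dm=-(\varphi_A*k)'(x)+\int_0^\infty h_A(m)k(x+m)\,dm.$$
Two applications give
$$\psi(v,x;A_1,A_2)=\varphi_v''(x)+e(v,x;A_1)+e(v,x;A_2)+e(v,x;A_1,A_2).\tag{3.5}$$
Here
$$e(v,x;A)=\int_0^\infty h_A(m)h_{v-A}(x+m)\,dm,$$
and the last term of (3.5) is defined like $\psi$, with $x+m_1+m_2$ in place of $x-m_1-m_2$. For $\frac13\le v\le\frac23$, $x\ge1$ and $A,A_1,A_2\le\delta$,
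$$\begin{aligned}e(v,x;A)&\le Cx\varphi_v(x)A^{-1/2}e^{-Ax^2/2},\\ e(v,x;A_1,A_2)&\le C\varphi_v(x)(A_1A_2)^{-1/2}e^{-(A_1+A_2)x^2/2}.\end{aligned}\tag{3.6}$$
Both bounds follow from $\varphi_{v-A}(x+m)\le C\varphi_v(x)e^{-Ax^2/2-xm}$, valid for $A\le2\delta$.

Insert (3.5) in (3.4) and integrate against $\mu\times\mu$. Let $T\le\log^2u$, and call a quantity *negligible* if it is $O(u^Ce^{-2u^2-cT})$. Points $(s,t)$ outside $U'=\{|F-\frac12|\le\delta/2\}$ contribute negligibly. For points of $U'$, the restriction in (2.2) excludes no rectangle containing the point.

Each of $A_1,A_1',A_2,A_2'$ belongs to a segment joining $(s,t)$ to a side of $R$. By (3.6), a term is negligible on the set where it involves a segment of length at least $\ell/2$; the singularities $A^{-1/2}$ are integrable. This removes every term containing both $A_1$ and $A_1'$, or both $A_2$ and $A_2'$.

For $I=[s^-,s^+]$, the definition of $\mu$ gives
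$$\int_{\{I\ni s\}}k(s^-)\,d\mu=\int_1^2k(s-p\ell)\,dp,\qquad\int_{\{I\ni s\}}k(s^+)\,d\mu=\int_1^2k((s+p\ell)\wedge1)\,dp .$$
By the first identity, the remaining terms containing $A_1$ or $A_2$ are negligible. By the second, we may replace $A_1'$ by $t-F$ and $A_2'$ by $s-F$, with negligible error. Here we use $F(1,t)=t$ and the bound $t-F\ge c(1-s)$ on $U'$, together with their counterparts in the other coordinate. The term containing both $A_1'$ and $A_2'$ is negligible, because $U'$ stays away from $(1,1)$.

What is left is
$$P^*=4(2\pi)^{1/2}\int_u^\infty\!\!\iint_{U'}F_1F_2\,\varphi_F''(x)\big\{\varphi_{1-F}''(x)+e(1-F,x;t-F)+e(1-F,x;s-F)\big\}\,ds\,dt\,dx,$$
where $e(\cdot,\cdot;A)$ is read as zero for $A>\delta$. Thus $\varepsilon^2e^{2u^2}P^*$ and $H_T^*$ satisfy (2.1). By Lemma 2.1 it suffices to expand $P^*$.

In the first term, the integral over $U'$ is $\int g(v)\varphi_v''(x)\varphi_{1-v}''(x)\,dv$ over $|v-\frac12|\le\delta/2$. Differentiating (3.3) gives
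$$\int_0^1\varphi_v''(x)\varphi_{1-v}''(x)\,dv=(8x^3-6x)\varphi(2x).$$
This weight is symmetric about $1/2$, and its exponential factor is $\exp\{-2x^2/[1-4(v-\frac12)^2]\}$. By Laplace's method, after normalization it has variance $(16x^2)^{-1}+O(x^{-4})$ and fourth central moment $O(x^{-4})$. Its mass outside $|v-\frac12|\le\delta/2$ is exponentially small. The first term of $P^*$ is therefore
$$\int_u^\infty4(8x^3-6x)e^{-2x^2}\Big[g(\tfrac12)+\frac{g''(\frac12)}{32x^2}+O(x^{-4})\Big]dx=e^{-2u^2}\big[(8u^2-2)g(\tfrac12)+\tfrac14g''(\tfrac12)+O(u^{-2})\big].$$

In the second term use the variables $v=F$ and $A=t-F$, so that $F_1\,ds\,dt=dv\,dA$. Since $F_2(1,t)=1$, we have $F_2=1+O(A)$. By (3.6) the $O(A)$ part contributes $O(u^{-2}e^{-2u^2})$. In the main part we may extend the range to $v,A>0$, $v+A<1$, with error $O(e^{-(2+c)u^2})$. By (3.3), the integral over $v$ and $A$ then equals
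$$\int_0^\infty\!\!\iint\varphi_v''(x)h_A(m)h_{1-v-A}(x+m)\,dA\,dv\,dm=-\int_0^\infty h_1'(2x+2m)\,dm=x\varphi(2x).$$
So the second term of $P^*$ is $e^{-2u^2}[1+O(u^{-2})]$. The third is the same, and the lemma follows. ∎

To evaluate $E\Delta$ we first treat the case of two competing points in each coordinate.

**Lemma 3.3.** *For $e\in\{-1,1\}^2$ let*
$$V(e)=\tfrac12(z_1+k_1)e_1+\tfrac12(z_2+k_2)e_2+\tfrac14ke_1e_2 .$$
*With $e_i^0=\operatorname{sgn}z_i$, put*
$$D_\infty=\max_eV(e)-\max_{e_1}V(e_1,e_2^0)-\max_{e_2}V(e_1^0,e_2)+V(e^0).$$
*Then $\iint_{\mathbb R^2} D_\infty\,dz_1dz_2=kk_1k_2-|k|^3/12$.*

**Proof.** If $k=0$, then $D_\infty=0$. By symmetry we may suppose that $k>0$. With $x_i=z_i+k_i$,
$$D_\infty=\max_eV(e)-\tfrac12|x_1+ke_2^0/2|-\tfrac12|x_2+ke_1^0/2|+\tfrac14ke_1^0e_2^0 .$$
Let $\chi(x)$ be $2x/k$ truncated to $[-1,1]$. Then $|x+k/2|-|x-k/2|=k\chi(x)$. Hence $D_\infty$ is the sum of a function of $(x_1,x_2,k)$ alone and
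$$\tfrac14k\,[e_1^0-\chi(x_1)]\,[e_2^0-\chi(x_2)].$$
The $i$th bracket integrates to $-2k_i$. So the required integral equals $kk_1k_2$ plus its value for $k_1=k_2=0$.

In that case $D_\infty=0$ if $z_1z_2>0$, and $D_\infty=-(k/2-|z_1|\vee|z_2|)^+$ if $z_1z_2<0$. Each of these last two quadrants contributes $-(k/2)^3/3$. ∎

Next we estimate near ties for a standard Brownian motion $B$ on $[0,1]$, by comparing its maxima on the two sides of a fixed point. This comparison is also used by Ota ([14], Appendix C). Let $\theta$ be the location of the maximum of $B$, and put
$$\mathcal E(\omega)=\{\sigma:\ B(\theta)-B(\sigma)\le\omega|\sigma-\theta|^{1/3}\}.$$
This set contains a neighborhood of $\theta$. Its *split point* is the dyadic rational of least denominator in the interior of its convex hull.

For a dyadic $\xi\in(0,1)$, let $d(\xi)$ be the reciprocal of its denominator. Let $\sigma^-$ and $\sigma^+$ be the locations of the maxima of $B$ on $[0,\xi]$ and $[\xi,1]$, and put
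$$m=B(\sigma^-),\quad m'=B(\sigma^+)-B(1),\quad p=B(\sigma^-)-B(\xi),\quad Z=B(\sigma^+)-B(\sigma^-).$$
By (3.2), the joint density of $(\sigma^-,\sigma^+,m,m',p,Z)$ is
$$4h_{\sigma^-}(m)\,h_{\xi-\sigma^-}(p)\,h_{\sigma^+-\xi}(p+Z)\,h_{1-\sigma^+}(m'),\qquad m,m',p,p+Z>0.\tag{3.7}$$
At $Z=0$, its integral over $p$ is
$$2h_{\sigma^-}(m)h_{1-\sigma^+}(m')\,[2\pi(\sigma^+-\sigma^-)^3]^{-1/2},\tag{3.8}$$
which does not depend on $\xi$.

**Lemma 3.4.** *Let $\mathcal B_\xi$ be the event that $\mathcal E(\omega)$ has split point $\xi$, and write $d=d(\xi)$. On $\mathcal B_\xi$, the set $\mathcal E(\omega)$ and the points $\sigma^\pm$ lie within $d$ of $\xi$, and $|Z|\le\omega(2d)^{1/3}$. For each $C$ there is a $C'$ such that*
$$E[e^{C(m+m')};\mathcal B_\xi]\le C'\omega\,d^{5/6}[\xi(1-\xi)]^{-1/2}.$$

**Proof.** The points $\xi\pm d$ have smaller denominators than $\xi$, so the hull of $\mathcal E(\omega)$ lies between them. Suppose for instance that $\theta=\sigma^-$, and choose $\sigma\in\mathcal E(\omega)$ with $\sigma>\xi$. Since $B(\sigma^+)\ge B(\sigma)$, we have $|Z|\le\omega|\sigma-\theta|^{1/3}$. For the same reason, either $\sigma^+\le\sigma$ or $\sigma^+\in\mathcal E(\omega)$. This proves the first assertions.

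In (3.7), the Cauchy–Schwarz inequality bounds the integral over $p$ of the two middle factors by a constant times $(\xi-\sigma^-)^{-3/4}(\sigma^+-\xi)^{-3/4}$. Also $\int_0^\infty e^{Cm}h_\sigma(m)dm\le C'\sigma^{-1/2}$. Integration over $|\sigma^\pm-\xi|\le d$ gives $C'd^{1/2}[\xi(1-\xi)]^{-1/2}$. Integration over $Z$ gives the remaining factor $\omega d^{1/3}$. ∎

**Lemma 3.5.** *For fixed $T$, the quantity $\varepsilon^{-3}\langle E\Delta\rangle$ has a limit as $\varepsilon\to0$. As $T\to\infty$, this limit tends to the expression for $c_3$ in* (1.3).

**Proof.** Until the last step, constants may depend on $T$. Condition on $\widetilde W$. Form the sets $\mathcal E_1,\mathcal E_2$ for $B_1,B_2$ with $\omega=\kappa\zeta/\alpha$ and $\omega=\kappa\zeta/\beta$ respectively. Let $\mathcal B$ be the event that their split points are $\xi_1,\xi_2$, and write $d_i=d(\xi_i)$. We use subscripts for the variables in (3.7), and write $\tau^\pm$ for the two locations belonging to $B_2$.

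*Domination.* By (2.6), the points which give $M,M_1,M_2$ lie in $\mathcal E_1\times\mathcal E_2$. The field $X(\sigma,\tau)$ differs from $X(\sigma,\theta_2)+X(\theta_1,\tau)-M_0$ by $\kappa$ times a rectangular increment of $Y$. With $D=M-M_1-M_2+M_0$, we therefore have on $\mathcal B$
$$|D|\le C\kappa\zeta(d_1d_2)^{1/3},\qquad0\le M_i-M_0\le C\kappa\zeta d_i^{1/3}.$$
By the mean value theorem,
$$\Delta=\widehat G'(\cdot)\,D+\widehat G''(\cdot)\,(M_1-M_0)(M_2-M_0),\tag{3.9}$$
where both arguments are within $C\kappa\zeta$ of $M_0$. Now (2.8) and Lemma 3.4 give
$$\kappa^{-3}E[|\Delta|;\mathcal B\mid\widetilde W]\le C(1+|y|)^Ce^{-8y^2+C\zeta}\prod_{i=1}^2d_i^{7/6}[\xi_i(1-\xi_i)]^{-1/2}.$$
The sum of $d^{7/6}[\xi(1-\xi)]^{-1/2}$ over those $\xi$ with $d(\xi)=d$ is $O(d^{1/6})$. So the bound is summable in $\xi_1,\xi_2$ and integrable in $\widetilde W$ and $y$. We may thus pass to the limit with these variables fixed. It also follows that the edge terms in $\langle E\Delta\rangle$ are $O(\varepsilon^5)$.

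*The limit.* In (3.7) substitute $\alpha Z_1=\kappa z_1$ and $\beta Z_2=\kappa z_2$. The Jacobian is $\kappa^2/(\alpha\beta)$, and $|z_i|\le2\zeta$ on $\mathcal B$.

Given the variables in (3.7), each $B_i$ consists of four Bessel bridges. Realize them as norms of three dimensional Brownian bridges. As $\varepsilon\to0$ with the $z_i$ and the other variables fixed, $B_1$ and $B_2$ then converge uniformly to paths whose only maximizers are $\sigma^\pm$ and $\tau^\pm$. Also $Y$ converges uniformly to $Y^0=(abf)^{1/2}\widetilde W$.

On each of the four rectangles into which $(\xi_1,\xi_2)$ cuts the square, the maximum of $X$ is consequently
$$\alpha B_1(\sigma^\pm)+\beta B_2(\tau^\pm)+\kappa Y^0(\sigma^\pm,\tau^\pm)+o(\kappa).$$
The maxima which define $M_1$ and $M_2$ behave in the same way. Thus $D/\kappa\to D_\infty$, where $k_1,k_2,k$ in Lemma 3.3 are linear functions of the four values of $Y^0$, and $k$ is their rectangular increment.

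If $|z_1|>\zeta(\sigma^+-\sigma^-)^{1/3}$, then $D_\infty=0$ by (2.6). If the reverse strict inequality holds, the hull of $\mathcal E_1$ contains $[\sigma^-,\sigma^+]$ and converges to it. For nondyadic $\sigma^\pm$, the two intervals then eventually have the same split point. The second coordinate is similar. Hence, in the limit, the sum over $\xi_1,\xi_2$ counts each configuration $\sigma^-<\sigma^+$, $\tau^-<\tau^+$ exactly once.

As $Z\to0$, the density (3.7) converges in $L^1(dp)$, by continuity of translation in $L^2$. The estimates in the proof of Lemma 3.4 dominate it in the other variables. So the limiting weight in each coordinate is (3.8).

The second term in (3.9) is $o(\kappa)$. By (2.7), the factor $\widehat G'$ in the first term converges to
$$4T^{1/2}(8\pi)^{-1/2}\exp\{-8y^2-2T(\alpha^2+\beta^2)+2T^{1/2}\alpha(m_1+m_1')+2T^{1/2}\beta(m_2+m_2')\}.$$
This does not involve $z_1,z_2$ or $\widetilde W$. Apply Lemma 3.3 and average over $\widetilde W$. By symmetry $Ekk_1k_2=0$, while
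$$E|k|^3=(8/\pi)^{1/2}[abf\,(\sigma^+-\sigma^-)(\tau^+-\tau^-)]^{3/2}.$$
The powers of the distances cancel those in (3.8). Using (2.5) and $\int(8\pi)^{-1/2}e^{-8y^2}dy=1/8$, we find
$$\lim_{\varepsilon\to0}\varepsilon^{-3}\int E\Delta\,dy=-\frac{T^2ab}{48}\Big(\frac2\pi\Big)^{3/2}\frac{f^{3/2}}{(F_1F_2)^{1/2}}\,\Theta(2T^{1/2}\alpha)\,\Theta(2T^{1/2}\beta).\tag{3.10}$$
Here the derivatives of $F$ are evaluated at $(\lambda,v)=(\lambda,\frac12)$, and
$$\Theta(x)=2e^{-x^2/2}\iint_{0<\sigma^-<\sigma^+<1}I_x(\sigma^-)I_x(1-\sigma^+)\,d\sigma^-d\sigma^+,\qquad I_x(\sigma)=\int_0^\infty e^{xm}h_\sigma(m)\,dm .$$

*Letting $T\to\infty$.* We have $I_x(\sigma)=xe^{x^2\sigma/2}+O(\sigma^{-1/2})$, uniformly in $x>0$. Hence
$$\Theta(x)=2x^2\int_0^1(1-\sigma)e^{-x^2\sigma/2}\,d\sigma+O(x^{-2})\longrightarrow4\qquad(x\to\infty).$$
Insert (3.10) in (2.9). Since $\sum(-1)^{a+b}ab=1$, and $J\,d\lambda=ds/F_2$ on $\{F=1/2\}$, the result tends to the expression in (1.3). ∎

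**Proof of Theorem 2.** By Lemmas 3.1 and 3.5, $c_0(T)$ and $c_2(T)$ are the corresponding coefficients of $H_T^*$, while $c_1(T)=0$ and $c_3(T)=\lim\varepsilon^{-3}\langle E\Delta\rangle$. Let $T\to\infty$ and apply Lemmas 2.1, 3.2 and 3.5. ∎

## 4. Numerical Examples.

For the pinned Brownian sheet, the bracket in (1.4) begins $2.7726\,u^2+0.8069-0.1660/u$. Table I gives the approximations obtained from its first one, two and three terms. At significance levels between .01 and .10, the two corrections together raise (1.1) by roughly 8 to 13 percent. The entries are values of the formulas, and we have no numerical bound for the remainder.

**Table I.** Approximations to $P\{\sup W_0>u\}$ for $F(s,t)=st$

| $u$ | One term, (1.1) | Two terms | Three terms |
|---|---|---|---|
| 1.4 | .1078 | .1238 | .1215 |
| 1.6 | .0424 | .0472 | .0466 |
| 1.8 | .0138 | .0150 | .0149 |
| 2.0 | .00372 | .00399 | .00396 |

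There is also a formal check on Theorem 2. The copula $(s+t-1)^+$ does not satisfy (A), because $f=0$ near the level curve. Substituting its function $g(v)=1-v$ in our formulas nevertheless gives $(4u^2+1)e^{-2u^2}$. For this copula $\sup W_0$ is the largest increment of a Brownian bridge, and the value agrees with the two terms in Theorem 3 of [9].
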